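# ONE BAD EXAMPLE FOR THREE STEINER TREE HEURISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diané and Plesník proved that their multiple spanning tree, median and antimedian heuristics for the Steiner problem in graphs have worst-case performance ratio 2. We give a short, self-contained proof. A single family of complete graphs with two edge costs serves for all three heuristics, however ties are broken, and its analysis needs only a count of edges.

An instance of the Steiner problem consists of a connected undirected graph $G=(V,E)$ with positive edge costs and a set $Z\subseteq V$ of $p\ge 2$ special vertices. A *Steiner tree* is a tree in $G$ containing $Z$, and we seek one of the least possible cost $c^*$. The classical spanning tree heuristic (STH) comes within a factor $2-2/p$ of this cost [3, 5, 6]. Diané and Plesník [2] proposed three refinements of it: the multiple spanning tree heuristic (MSTH), the median heuristic (MH) and the antimedian heuristic (AMH). They showed that none of them lowers the worst-case ratio below 2. Relative worst-case performances of Steiner heuristics were later studied by Plesník [7]; we have seen only the opening of that paper and make no comparison with its examples.

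The proof in [2] uses three different examples. The one for AMH is very simple: a star whose leaves are joined by edges slightly cheaper than two spokes. Those for MSTH and MH are built on deep binary trees, as is the example of Waxman and Imase [8] for the average distance heuristic. Their analysis takes seven lemmas, involving sums over the levels of the tree and estimates by differentiation.

Here the binary trees are replaced by $k$ stars with a common leaf. Each star alone yields only a small saving, so many copies of a slightly larger star can distract the heuristics from all of them. Two ingredients come from [2]: the star example just mentioned, and the use of $p-2$ interchangeable vertices to fill the candidate list of MSTH. Complete graphs with two edge costs are a familiar setting for Steiner heuristics; see Bern and Plassmann [1] and Halldórsson et al. [4]. Section 1 describes the example, and Sections 2 to 4 run the three heuristics on it. No result of the cited papers is assumed.

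We keep the notation of [2]. Thus $n=|V|$, the cost of an edge or subgraph is $c(\cdot)$, and $d$ is the distance in $G$. For $B\subseteq V$, let $K(B)$ be the complete graph on $B$ with costs $d$, and let $T(B)$ be a minimum spanning tree of $K(B)$. For $v\in V-Z$ put
$$\mu(v)=\sum_{z\in Z}d(v,z).$$
To *prune* a tree is to remove nonspecial leaves until none is left. To *expand* $T(B)$, where $B\supseteq Z$, is to replace its edges by shortest paths of $G$, take a minimum spanning tree of the union of these paths, and prune it. The result is a Steiner tree of cost at most $c(T(B))$. STH returns the expansion of $T(Z)$.

The main theorem of [2] is the following.

**Theorem A.** *Let $H$ be MSTH, MH or AMH, and let $T_H$ be its output. Every instance satisfies*
$$c(T_H)\le (2-2/p)\,c^*, \tag{1}$$
*and for each $\delta>0$ some instance satisfies*
$$c(T_H)>(2-\delta)\,c^*. \tag{2}$$

We prove (1) at once, by the standard argument [3, 5, 6]. Each heuristic makes a cheapest choice from a list containing $T(Z)$ or its expansion (see the definitions below), so $c(T_H)\le c(T(Z))$. A depth-first traversal of an optimal tree is a closed walk of length $2c^*$. Listing the special vertices in the order of their first visits gives a closed tour of $K(Z)$ with $p$ edges and cost at most $2c^*$. Dropping its most expensive edge leaves a spanning path of $K(Z)$ of cost at most $(1-1/p)\,2c^*$. This bounds $c(T(Z))$ and proves (1). The rest of the paper proves (2).

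## 1. The example.

Fix an integer $k\ge2$. Let $Z$ consist of a vertex $r$ and $k$ disjoint blocks $B_1,\dots,B_k$ of $k$ further vertices each, so that $p=k^2+1$. Choose a set $A\subseteq Z$ of $k+2$ vertices containing $r$. The nonspecial vertices are $k$ *hubs* $h_1,\dots,h_k$ and $p-2$ *decoys*.

Let $G_k$ be the complete graph on all these vertices. The following edges are *short* and cost $k$:

- the $k+1$ edges from $h_i$ to $B_i\cup\{r\}$, for each $i$;
- the $k+2$ edges from each decoy to $A$.

All other edges, including those within $Z$, are *long* and cost $2k-1$.

Any two edges together cost at least $2k$, so **every edge of $G_k$ is the unique shortest path between its ends**. In particular, distances equal edge costs, and expanding a tree adds no vertex to it. Also, a nonspecial vertex $v$ with $s$ short edges has $\mu(v)=(2k-1)p-(k-1)s$. Therefore
$$\mu(u)<\mu(h)\qquad\text{for every decoy } u \text{ and every hub } h. \tag{3}$$

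**Lemma 1.** *Every Steiner tree $T$ of $G_k$ that contains no hub satisfies*
$$c(T)>\Bigl(2-\frac4{k+1}\Bigr)c^*.$$

*Proof.* The $k(k+1)$ short edges at the hubs form a Steiner tree, so $c^*\le k^2(k+1)$.

Root $T$ at $r$, and consider the $k^2$ distinct edges joining the other special vertices to their parents. As $T$ has no hub, such an edge can be short only for one of the $k+1$ vertices of $A-\{r\}$. Hence
$$c(T)\ge k^2(2k-1)-(k+1)(k-1)>2k^2(k-1)\ge\frac{2(k-1)}{k+1}\,c^*. \qquad\square$$

It remains to see that none of the heuristics uses a hub.

## 2. The multiple spanning tree heuristic (MSTH).

Put $q=\min\{p-2,\,n-p\}$. The heuristic works as follows.

*Step 1:* Order the nonspecial vertices $v$ by nondecreasing $c(T(Z\cup\{v\}))$. Let $v_1,\dots,v_q$ be the first $q$ of them.

*Step 2:* Choose a cheapest tree among $T(Z\cup\{v_1,\dots,v_j\})$, $j=0,1,\dots,q$, and return its expansion.

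**Lemma 2.** *On $G_k$, the output of MSTH contains no hub.*

*Proof.* Let $v$ be nonspecial, and root any spanning tree of $K(Z\cup\{v\})$ at $v$. The edge from $z\in Z$ to its parent is either $zv$ or a long edge, so it costs at least $d(z,v)$. Thus the star with centre $v$ is a minimum spanning tree, and
$$c(T(Z\cup\{v\}))=\mu(v).$$
By (3), all decoys precede all hubs in Step 1. There are $p-2\ge q$ decoys, so $v_1,\dots,v_q$ are decoys. The tree chosen in Step 2 therefore has no hub, and expansion adds no vertex. $\square$

## 3. The median heuristic (MH).

Here and in Section 4 we take $Z\ne V$; otherwise only the call to STH is needed.

*Step 1:* Choose a nonspecial vertex $u$ minimizing $\mu(u)$. Form a tree $T^0$ of shortest paths from $u$ to the special vertices.

*Step 2:* Take a minimum spanning tree of the subgraph of $G$ induced by the vertices of $T^0$, and prune it.

*Step 3:* Return the cheaper of this tree and the output of STH.

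**Lemma 3.** *On $G_k$, the output of MH contains no hub.*

*Proof.* By (3), $u$ is a decoy. All shortest paths are single edges, so $T^0$ has vertex set $Z\cup\{u\}$, and the output of STH has vertex set $Z$. $\square$

## 4. The antimedian heuristic (AMH).

*Step 1:* Scan the nonspecial vertices in order of nonincreasing $\mu$. Delete the scanned vertex from the current graph whenever $Z$ stays within one component without it.

*Step 2:* Take a minimum spanning tree of the remaining graph, and prune it.

*Step 3:* Return the cheaper of this tree and the output of STH on the original graph.

**Lemma 4.** *On $G_k$, the output of AMH contains no hub.*

*Proof.* The set $Z$ induces a complete graph, so Step 1 deletes every nonspecial vertex. Both trees compared in Step 3 therefore have vertex set $Z$. $\square$

None of these arguments depends on how ties are resolved. Lemmas 1 to 4 together give

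**Theorem 1.** *For every integer $k\ge2$, for each $H\in\{\mathrm{MSTH},\mathrm{MH},\mathrm{AMH}\}$, and for every way of breaking ties, the output of $H$ on $G_k$ satisfies*
$$c(T_H)>\Bigl(2-\frac4{k+1}\Bigr)c^*.$$

Taking $k\ge\max\{2,\,4/\delta\}$ yields (2), which completes the proof of Theorem A. Since the same instance serves for all three heuristics, the theorem also holds for the procedure that runs all three and keeps the best tree.
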